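# Competing with the True Causal Graph under Off-Target Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the off-target model of Choo, Shiragur and Uhler, each experiment intervenes on a random set of variables. They showed that on a star, recovering the causal DAG can cost $\Omega(n)$ times as much as verifying it. They therefore measured their algorithm against the costliest DAG in the Markov equivalence class. We ask which essential graphs force this weaker benchmark. Let $\lambda$ be the largest number of leaves of an induced tree in a chain component. For arbitrary off-target distributions and costs, we give a polynomial time algorithm whose expected cost is $O(\lambda\log\lambda\log^2 n)$ times the verification cost of the *true* DAG. Every tree with $\lambda$ leaves forces a ratio of $\lambda/2$. This determines the optimal ratio, up to logarithmic factors, on every graph class closed under induced subgraphs.

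## 1 Introduction

Observational data determine a causal DAG $G^*$ only up to its Markov equivalence class $[G^*]$, and experiments are needed to orient the remaining edges. Any procedure that does so pays at least the *verification cost* $\overline\nu(G^*)$, the cost of confirming a correct guess. With unit-cost interventions on single vertices, adaptive search comes within a factor $O(\log n)$ of this bound [CSB22].

This guarantee fails when vertices have different costs [CS23] or when interventions can miss their targets [CSU24]. Both works prove an $\Omega(n)$ lower bound and turn to the benchmark $\overline\nu^{\max}(G^*)=\max_{G\in[G^*]}\overline\nu(G)$. Against it they obtain ratios $O(\log^2 n)$ and $O(\log^4 n)$, respectively.

The change of benchmark can lose a great deal. Consider a triangle in which only $v$ is cheap to intervene on. The order $u\to v\to w$ is cheap to verify, while $\overline\nu^{\max}$ is arbitrarily large. Yet the lower bound of [CSU24] uses just one family of essential graphs, the stars. We therefore ask:

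> *On which essential graphs can search compete with $\overline\nu(G^*)$, whatever the off-target distributions and costs?*

### 1.1 The off-target intervention model

We use the model of [CSU24]. There are $k$ actions $A_1,\dots,A_k$ with costs $w_i>0$. Each use of $A_i$ intervenes on a fresh, independent random set $S\sim\mathcal D_i$ of vertices. A set *cuts* an edge if it contains exactly one endpoint, and $c_i(e)$ is the probability that $A_i$ cuts $e$.

The DAG $G^*$ has $n$ vertices and is fixed in advance. The algorithm is given the essential graph $\mathcal E(G^*)$, the costs and the numbers $c_i(e)$. It observes the family $\mathcal I$ of sets drawn so far and the interventional essential graph $\mathcal E_{\mathcal I}(G^*)$, and it must continue until this graph is fully oriented. We assume $0<\overline\nu(G^*)<\infty$. An algorithm has *ratio* $\rho$ if its expected cost is at most $\rho\cdot\overline\nu(G^*)$ for every such $G^*$.

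### 1.2 Our contributions

1. We give an algorithm with ratio $O(\lambda\log\lambda\log^2 n)$, independent of the number of actions.
2. We show that the linear dependence on $\lambda$ is necessary in every hereditary graph class, and that a further factor $\log n/\log\log n$ is necessary in general.
3. We obtain ratio $O(\sigma\log^2 n)$ when the true DAG has at most $\sigma$ sinks within each chain component.

To our knowledge, no sublinear ratio against $\overline\nu(G^*)$ has been published for arbitrary off-target actions, even when the essential graph is a clique.

**Outline of paper.** Section 2 gives background and Section 3 states the results. Section 4 identifies regions of the graph that every verifier must cut, and Section 5 searches all of these regions simultaneously. Section 6 concludes. Two proofs are deferred to Appendix A.

## 2 Preliminaries and related work

Logarithms are in base 2. We identify a vertex set $R$ with the subgraph it induces, and write $E(R)$ for its edges and $\omega(R)$ for its clique number. An arc $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$. A DAG is *moral* if it has no v-structure.

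**Theorem 1** ([CSB22]). *$\mathcal E_{\mathcal I}(G)=G$ if and only if every covered edge of $G$ is cut by a member of $\mathcal I$.*

Thus $\overline\nu(G)$ is the least expected cost of a policy that cuts all covered edges of $G$.

**Theorem 2** ([GV06, CSU24]). *We have $\tau\le\overline\nu(G^*)$, where*
$$\tau=\min\Big\{\sum_i w_ix_i:\ x\ge0,\ \sum_i c_i(e)x_i\ge1\text{ for every covered edge $e$ of }G^*\Big\}.\tag{VLP}$$

**Theorem 3** (from Theorem 18 of [HB12]). *$\mathcal E_{\mathcal I}(G^*)$ has no partially directed cycle and no induced subgraph $a\to b-c$. All v-structures and all cut edges are oriented in it. Its chain components, the connected components of its undirected part, are chordal.*

Chain components can only split as $\mathcal I$ grows. By Theorem 3, each chain component $H$ has the following properties.

- **(P1)** $G^*[H]$ is moral.
- **(P2)** All vertices of $H$ have the same parents outside $H$. Hence an edge covered in $G^*[H]$ is covered in $G^*$.
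- **(P3)** A directed path of $G^*$ with both ends in $H$ lies in $H$.
- **(P4)** Each $S\in\mathcal I$ contains all of $H$ or none of it.

In a moral DAG, $K_v=\mathrm{Pa}(v)\cup\{v\}$ is a clique. If $\pi(v)$ denotes the last parent of $v$, then
$$\mathrm{Pa}(v)\subseteq K_{\pi(v)}.\tag{1}$$
So the ancestors of $v$ are $v,\pi(v),\pi^2(v),\dots$, and a moral DAG with $s$ sinks is covered by $s$ directed paths.

The *width* of a vertex set is the least number of directed paths of $G^*$ that cover it. A vertex is *simplicial* if its neighbors form a clique. Let $\ell(R)$ be the largest number of pairwise non-adjacent simplicial vertices of the graph $R$. It is easy to compute, because adjacent simplicial vertices have equal closed neighborhoods. The sinks of a moral DAG are simplicial and pairwise non-adjacent, so for $R$ inside a chain component,
$$\mathrm{width}(R)\le\ell(R).\tag{2}$$

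A graph is *$j$-connected* if it has more than $j$ vertices and stays connected after the removal of fewer than $j$ vertices. We often use *gluing*: two $j$-connected sets that share at least $j$ vertices have a $j$-connected union.

**Related work.** Comparing a search with the cheapest certificate for its input is the priced-information framework of [CFG+00], which treats search in a sorted array. For causal discovery with unit costs, this comparison was studied in [SMG+20, CSB22]. On a clique, our problem is sorting with priced cuts. It differs from sorting with priced comparisons [GJ24], because a cut compares many pairs at once.

Our proofs draw on several earlier ideas. Porwal, Srivastava and Sinha [PSS22] exhibit $n-r$ covered edges in a moral DAG with $r$ maximal cliques. Lemma 11 refines this by placing such edges in regions known to the algorithm. These regions are the $j$-connected components of a chordal graph, used for enumeration in [CDNR23]. Entropy is a classical measure of progress in sorting [KK95], heavy paths are from [ST83], and leaves of induced trees are studied in [BdCG+18]. We round linear programs as in [GV06, CSU24], but without the logarithmic oversampling.

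## 3 Results

Let $\lambda(H)$ be the largest number of leaves of an induced subtree of $H$. Let $\lambda\ge2$ be its maximum over the chain components of $\mathcal E(G^*)$. Running times exclude the time spent performing experiments.

**Theorem 4.** *Algorithm 2 recovers $G^*$ at expected cost $O(\lambda\log\lambda\log^2 n)\cdot\overline\nu(G^*)$. It runs in expected polynomial time and does not need to know $\lambda$.*

An induced tree with three leaves contains an induced claw $K_{1,3}$. So the ratio is $O(\log^2 n)$ on all claw-free chordal graphs, including cliques, unit interval graphs and line graphs of trees. On these graphs, both the ratio and the benchmark improve on [CSU24].

**Lower bounds.** Every tree with many leaves is hard, even if its maximum degree is three.

**Theorem 5.** *For every tree with $\lambda$ leaves, taken as the essential graph, there are actions for which every algorithm has ratio at least $\lambda/2$.*

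Theorems 4 and 5 together answer our question for hereditary classes.

**Corollary 6.** *Let $\mathcal H$ be a class of chordal graphs that is closed under induced subgraphs and contains $K_2$. Let $\lambda_n$ be the largest number of leaves of a tree in $\mathcal H$ with at most $n$ vertices. Let $\rho_n$ be the best ratio achievable, for all action systems, on essential graphs with at most $n$ vertices and chain components in $\mathcal H$. Then*
$$\lambda_n/2\ \le\ \rho_n\ \le\ O(\lambda_n\log\lambda_n\log^2 n).$$
*In particular, $\rho_n$ is polylogarithmic if and only if $\lambda_n$ is.*

The factors beyond $\lambda$ cannot be removed entirely.

**Theorem 7.** *For $2\le\lambda\le\sqrt n$, there is an instance on at most $n$ vertices for which every algorithm has ratio $\Omega(\lambda\log n/\log\log n)$. Its chain components are trees with $\lambda$ leaves, and its actions are deterministic with unit cost.*

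**Few sinks.** The same subroutine gives a bound in terms of the true DAG.

**Theorem 8.** *Suppose $G^*[H]$ has at most $\sigma$ sinks for each chain component $H$ of $\mathcal E(G^*)$. Without knowing $\sigma$, one can recover $G^*$ in expected polynomial time at expected cost $O(\sigma\log^2 n)\cdot\overline\nu(G^*)$.*

For example, the connected moral `GNP_TREE` graphs in the experiments of [CSU24] contain $G(n,p)$ oriented by vertex label. Their expected number of sinks is at most $\sum_{i\ge0}(1-p)^i=1/p$. So the expected ratio is $O(p^{-1}\log^2 n)$, even if the actions are chosen after the DAG is drawn.

## 4 Verification

We first find regions, computable from the current essential graph, that must contain an uncut covered edge.

**Lemma 9.** *Let $v_1,\dots,v_m$ be a topological order of a moral DAG with $j$-connected skeleton. Every prefix with more than $j$ vertices is $j$-connected. The vertices $v_1,\dots,v_{j+1}$ form a clique. Each $v_i$ with $i>j$ has at least $j$ parents and is a descendant of $v_j$.*

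*Proof.* The last vertex of a prefix is simplicial in that prefix, so any path through it can be shortcut. Deleting it therefore preserves $j$-connectivity as long as more than $j$ vertices remain. Each such prefix has minimum degree at least $j$, which gives the clique and the number of parents. Finally, $v_i$ has a parent of index at least $j$, so by induction it descends from $v_j$. ∎

**Definition 10 (Blocks and anchors).** For $j\ge1$, a *$j$-block* is a maximal $j$-connected subset $R$ of a chain component. We call $j$ its *level*, and treat the same set at two levels as two blocks. The *anchor* $a(R)$ is the vertex with exactly $j-1$ parents in $G^*[R]$.

By Lemma 9 the anchor exists and is unique: it is $v_j$. The algorithm does not know the anchors.

**Lemma 11.**

1. *Every block contains a covered edge of $G^*$.*
2. *Distinct blocks of $\mathcal E_{\mathcal I}(G^*)$ have distinct anchors. Hence there are at most $n$ blocks.*
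3. *Let $\mathcal I\subseteq\mathcal I'$. Each block $R'$ of $\mathcal E_{\mathcal I'}(G^*)$ lies in a block of $\mathcal E_{\mathcal I}(G^*)$ that has the same anchor and at least the same level.*

*Proof.* Let $R$ be a $j$-block of a chain component $H$, ordered as in Lemma 9, and take parents in $G^*[H]$. For $i\ge j$, the clique $K_{v_i}$ has at least $j$ vertices in $R$. If it also had a vertex outside $R$, gluing would contradict the maximality of $R$. Thus
$$K_{v_i}\subseteq R\quad\text{for all }i\ge j.\tag{3}$$
It follows that $\mathrm{Pa}(v_{j+1})=\{v_1,\dots,v_j\}=K_{v_j}$. So $v_j\to v_{j+1}$ is covered, and (P2) gives part 1.

The anchor $a$ determines $H$ and $j=|K_a|$. By gluing, only one $j$-block contains $K_a$. This gives part 2.

For part 3, let $R'$ have level $j'$ and anchor $a$, and let it lie in the new chain component $H'\subseteq H$. Let $P$ be the set of parents of $a$ in $H\setminus H'$. By (P1) and (P2), $P$ is a clique joined to every vertex of $R'$. Hence $R'\cup P$ is $j$-connected for $j=j'+|P|$, and it lies in a $j$-block $R$ of $H$. By (3) applied to $R'$, the vertex $a$ has exactly $j-1$ parents in $H$, all in $R'\cup P$. So $a=a(R)$. ∎

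Blocks can be computed in polynomial time. Start from the maximal cliques with more than $j$ vertices, and merge two sets whenever they share at least $j$ vertices. By Lemma 9 and (3), the resulting sets are the $j$-blocks. The graph is fully oriented exactly when no block remains.

## 5 Search

### 5.1 Why count the leaves of induced trees?

The lower bound adapts the star argument of [CSU24].

*Proof of Theorem 5.* The case $\lambda=2$ is trivial. Otherwise, allow an intervention on each single vertex, with cost $1$ at leaves and cost $\lambda$ elsewhere. Root $G^*$ at a uniformly random leaf. Its only covered edge is the edge at the root, so $\overline\nu(G^*)=1$.

An intervention on another leaf reveals only that this leaf is not the root. Fix the algorithm's random bits. List the distinct leaves it tries while all answers are negative, up to its first expensive action. If the root is $t$-th in this list, the algorithm pays at least $t$. If the root is not listed, Theorem 1 forces an expensive action. The expected cost is therefore at least $\lambda/2$. ∎

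For the upper bound, we need a converse. If the level of a block is close to its clique number, then many simplicial vertices yield an induced tree with many leaves.

**Lemma 12.** *Let $R$ be a $j$-connected chordal graph with $\omega(R)\le j+d$, and let $\Lambda\ge\lambda(R)$ be an integer.*

1. *If $d=1$, then $\ell(R)\le(j+1)\Lambda/2$.*
2. *If $j\ge24d\log\Lambda$, then $\ell(R)\le2\Lambda$.*

The proof is in Appendix A. Some condition on the level is needed. A clique with one pendant vertex attached to each of its vertices is claw-free, yet half of all its vertices are simplicial and pairwise non-adjacent.

### 5.2 A search algorithm that competes with $\overline\nu(G^*)$

Earlier algorithms cut balanced separators, which may cost far more than $\overline\nu(G^*)$. What we can afford, by Lemma 11, is to cut *some* edge in each block. Within that budget, we spread one unit of mass over the edges of each block as evenly as possible.

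We measure evenness by a piecewise linear substitute for entropy. Set $h=\lceil\log(128n^3)\rceil$ and
$$\phi(p)=hp+\sum_{t=1}^h\min\{p,2^{-t}\},\qquad 0\le p\le1.$$
This function is concave, and $hp\le\phi(p)\le2hp$. A telescoping sum gives
$$2\phi(p/2)-\phi(p)=p-\min\{p,2^{-h}\}\ge p-2^{-h}.\tag{4}$$

Let $W$ be a nondecreasing function from levels to nonnegative integers. A $j$-block $R$ has *priority* $W_R=W(j)$ and is *active* if $W_R>0$. For a budget $B$, consider the following program, in which $R$ ranges over the active blocks and $e$ over $E(R)$:
$$
\begin{aligned}
\text{maximize}\quad&\sum_R W_R\sum_e\phi(p_{R,e})\\
\text{such that}\quad&\sum_i w_ix_i\le B,\qquad x,y\ge0,\\
&\sum_e y_{i,R,e}\le x_i&&\forall i,R,\\
&p_{R,e}=\sum_i c_i(e)\,y_{i,R,e}&&\forall R,e,\\
&m_R:=\sum_e p_{R,e}\le1&&\forall R.
\end{aligned}\tag{SLP}
$$
With auxiliary variables for the minima, this is a linear program of polynomial size. Each use of an action may serve all blocks, but within one block it is divided among the edges. Write $\overline W=\sum_RW_R$.

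> **Algorithm 1: ShrinkBlocks$(W)$**
>
> 1. Set $B\gets\min_i w_i$.
> 2. While some block is active:
>    - Solve (SLP).
>    - If $\sum_RW_Rm_R<\overline W/2$, double $B$.
>    - Otherwise run a *round*. Independently for each $i$, perform $A_i$ exactly $\lfloor x_i\rfloor$ times, and once more with probability $x_i-\lfloor x_i\rfloor$. Then recompute the blocks.

Fix a block $R$ at the start of a round. A vertex of $R$ is *expelled* if it ends the round outside the chain component of $a(R)$. The *eliminated mass* of $R$ is the sum of $p_{R,e}$ over the edges with an expelled endpoint.

**Lemma 13.** *If an active block $R$ has width at most $\beta$, its expected eliminated mass is at least $m_R^2/(8\beta)$.*

*Proof.* Let $a=a(R)$. A set that cuts an edge $e$ separates exactly one of its endpoints from $a$. Let $c_i(e,u)$ be the probability that $A_i$ cuts $e$ and that this endpoint is $u$. Define
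$$\mu(u)=\sum_{e\ni u}\sum_i c_i(e,u)\,y_{i,R,e}.$$
Then $\mu(a)=0$ and $\sum_u\mu(u)=m_R$. The eliminated mass is at least the sum of $\mu(u)$ over the expelled vertices.

By Lemma 9, $R\setminus\{a\}$ consists of a clique of parents of $a$ and a set of descendants of $a$. So it can be partitioned into at most $\beta+1$ sequences $u_1,u_2,\dots$ such that, for $s\le t$, the vertex $u_s$ lies on a directed path between $a$ and $u_t$. By (P3) and (P4), $u_t$ is expelled whenever a drawn set separates one of $u_1,\dots,u_t$ from $a$.

Fix such a sequence and an index $t$. Let $q_i$ be the probability that one use of $A_i$ draws such a set. For each edge $e$, the events defining $c_i(e,\cdot)$ are disjoint, so $\sum_{s\le t:\,u_s\in e}c_i(e,u_s)\le q_i$. Therefore
$$M_t:=\sum_{s\le t}\mu(u_s)\le\sum_i q_i\sum_e y_{i,R,e}\le\sum_i q_ix_i.$$
The round draws no such set with probability
$$\prod_i(1-q_i)^{\lfloor x_i\rfloor}\big(1-(x_i-\lfloor x_i\rfloor)q_i\big)\le\exp(-M_t).$$
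Since $M_t\le1$, the vertex $u_t$ is expelled with probability at least $M_t/2$.

A sequence of total mass $M$ thus contributes at least $\frac12\sum_t\mu(u_t)M_t\ge M^2/4$ in expectation. By Cauchy–Schwarz, the sum over all sequences is at least $m_R^2/(4(\beta+1))\ge m_R^2/(8\beta)$. ∎

**Lemma 14.** *Suppose that at the start of every round, the blocks of width at most $\beta$ have total priority at least $3\overline W/4$. Then ShrinkBlocks has expected cost*
$$O\big(\tau\beta\log n\cdot\log(nW_{\max})\big),$$
*where $W_{\max}$ is the largest priority of a block at the start. The bound also holds if the run is aborted early.*

*Proof.* We may assume $\beta\le n$.

*The budget.* Suppose $B\ge\tau$, and let $x^*$ solve (VLP). Choose a covered edge $e_R$ in each active block, by Lemma 11. Set $x=x^*$ and $y_{i,R,e_R}=x_i^*/\sum_{i'}c_{i'}(e_R)x^*_{i'}$, with all other $y$ equal to zero. This solution is feasible and has value at least $h\overline W$. As $\phi(p)\le2hp$, the optimum has $\sum_RW_Rm_R\ge\overline W/2$.

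So $B$ is doubled only when $B<\tau$. Since $\min_iw_i\le\tau$, the distinct budgets sum to at most $4\tau$. A round has expected cost at most $B$, so it remains to count the rounds at a fixed budget.

*One round.* Let $\Phi$ and $\Phi'$ be the optimal values before and after a round, both with budget $B$. Transfer the new optimal solution to the old program by sending each new block to the old block with the same anchor, and setting all other variables $y$ to zero. By Lemma 11, this map is injective, preserves edges and does not lower priorities. We obtain a feasible solution of the old program, with masses $p'$ and value at least $\Phi'$.

If $e$ has an endpoint expelled from $R$, then $p'_{R,e}=0$. The average of the old optimum and the transferred solution is feasible. Applying (4) to these pairs $(R,e)$ and concavity to all other pairs gives
$$2\Phi\ \ge\ \Phi+\Phi'+\sum_RW_R\cdot(\text{eliminated mass of }R)-\overline W\,\frac{n^2}{2}\,2^{-h}.$$
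The subtracted term is at most $\overline W/(256\beta)$.

The blocks of width at most $\beta$ have $\sum W_Rm_R\ge\overline W/4$, and hence $\sum W_Rm_R^2\ge\overline W/16$. Lemma 13 and the bound $\Phi\le2h\overline W$ now give
$$\mathbb E[\Phi']\le\Phi-\frac{\overline W}{256\beta}\le\Big(1-\frac1{512h\beta}\Big)\Phi.$$

*The number of rounds.* We always have $\Phi\le2hnW_{\max}$, and $\Phi\ge h/2$ at the start of any round. By Markov's inequality, more than $t$ rounds are run at budget $B$ with probability at most $4nW_{\max}(1-1/(512h\beta))^t$. Their expected number is $O(h\beta\log(nW_{\max}))$. ∎

The number of doublings is $O(1+\log(\tau/\min_iw_i))$, which is polynomial in the input length. All priorities used below have $O(\log^2n)$ bits. So our algorithms run in expected polynomial time.

*Proof of Theorem 8.* Run ShrinkBlocks with $W\equiv1$. Every block lies in an initial chain component, which is covered by $\sigma$ directed paths. Apply Lemma 14 with $\beta=\sigma$, and then Theorem 2. ∎

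In general some blocks are wide. We choose priorities that grow quickly enough for the blocks covered by Lemma 12 to outweigh all the others.

> **Algorithm 2: BlockSearch**
>
> 1. For $\Lambda=2,4,8,\dots$, until a run ends without being aborted:
>    - Set $g=24\log\Lambda$. Let $W(j)=j^{4g}$ for $j\ge g$, and $W(j)=0$ otherwise.
>    - Run ShrinkBlocks$(W)$. Before each iteration, abort if some active $j$-block $R$ has $\omega(R)\le j+\lfloor j/g\rfloor$ and $\ell(R)>2\Lambda$.
> 2. Run ShrinkBlocks with $W(j)=4^j$.

*Proof of Theorem 4.* Let $f(j)=j+\lfloor j/g\rfloor$ in Step 1 and $f(j)=j+1$ in Step 2. In both cases $f$ is strictly increasing, and $W(f(j))\ge4W(j)$ at active levels. For Step 1, this uses $f(j)/j\ge1+1/(2g)$. Call an active $j$-block *flat* if $\omega(R)\le f(j)$.

An active $j$-block $R$ that is not flat contains a clique with $f(j)+1$ vertices. This clique lies in an $f(j)$-block $R^+$, and gluing gives $R^+\subseteq R$. The map $R\mapsto R^+$ is injective, since the level of $R^+$ determines $j$ and only one $j$-block contains $R^+$. It multiplies priorities by at least four. So the flat blocks have total priority at least $3\overline W/4$.

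In every round of Step 1, the abort rule and (2) ensure that flat blocks have width at most $2\Lambda$. By Lemma 14, the run with guess $\Lambda$ has expected cost $O(\tau\Lambda\log\Lambda\log^2n)$. Blocks are induced subgraphs of the initial chain components, so Lemma 12(2) rules out an abort once $\Lambda\ge\lambda$. Hence all guesses are below $2\lambda$, and Step 1 has expected cost $O(\tau\lambda\log\lambda\log^2n)$.

In Step 2, all levels are below the final value of $g$, which is $O(\log\lambda)$. By Lemma 12(1), flat blocks have width at most $g\lambda/2$. Also $W_{\max}\le4^g=n^{O(1)}$. Lemma 14 again gives $O(\tau\lambda\log\lambda\log^2n)$. No block remains at the end, and Theorem 2 completes the proof. ∎

## 6 Conclusion and discussion

Within a hereditary class, trees with many leaves are the only obstacle to a polylogarithmic ratio against the true verification cost. This holds for all off-target distributions, and the algorithm needs only their edge cut probabilities.

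**Open directions.** Corollary 6 classifies graph classes, and we have not determined the best ratio for each individual graph. For example, a path plus a universal vertex has $\lambda=\Theta(n)$, but it has only two simplicial vertices, so Theorem 8 gives ratio $O(\log^2n)$. A gap of $O(\log\lambda\log n\log\log n)$ also remains between Theorems 4 and 7. Finally, Theorem 7 uses exponentially many actions, and we do not know whether polynomially many suffice.

## A Deferred proofs

### A.1 Proof of Lemma 12

Let $Z$ be a nonempty set of pairwise non-adjacent simplicial vertices. By chordality, we can order $R\setminus Z$ so that the earlier neighbors of each vertex form a clique. Appending $Z$ gives a moral orientation in which all members of $Z$ are sinks.

The ancestors of $Z$ form a prefix of some topological order, and there are more than $j$ of them. By Lemma 9 they are $j$-connected. We restrict to them, so that $Z$ is exactly the set of sinks. Let $v_1,v_2,\dots$ be a topological order.

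**Part 1.** Give $v_1,\dots,v_{j+1}$ distinct colors. Each later vertex has exactly $j$ parents, which form a clique, and we give it the remaining color. Any two color classes induce a tree, since they start with one edge and each later vertex has exactly one earlier neighbor in them. The sinks of these two colors are leaves of the tree. Taking the two most common colors in $Z$ gives $2|Z|/(j+1)\le\Lambda$.

**Part 2.** Suppose, for a contradiction, that $|Z|=2\Lambda+1$. The last-parent map $\pi$ makes $\{v_i:i>j\}$ a rooted forest. Its roots have parent set $\{v_1,\dots,v_j\}$ in the DAG, and its leaves are the members of $Z$.

Partition the forest into *heavy paths* by continuing from each vertex to a child with the most leaves below it. The *rank* of a heavy path is the number of heavy paths met on the way from its root to it, itself included. Moving to a new heavy path at least halves the number of leaves below. So all ranks are at most $1+\log|Z|\le4\log\Lambda$.

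We grow $j$ disjoint induced trees, starting from $\{v_1\},\dots,\{v_j\}$. We process the heavy paths in order of rank, each time adding only vertices of the current heavy path. We maintain the following invariant.

> If $v$ lies on a processed heavy path of rank $r$, and $Y\subseteq K_v$ has at least $j$ vertices, then at least $j-3dr$ of the trees meet $Y$ in exactly one vertex.

The processed vertices, including $v_1,\dots,v_j$, are closed under taking ancestors. So later steps do not affect the invariant for $v$.

Consider a heavy path $P=(u_1,\dots,u_t)$ of rank $r$, and let $X=\mathrm{Pa}(u_1)$. At least $j-3d(r-1)$ trees meet $X$ exactly once. This is immediate for $r=1$, and otherwise follows from the invariant at $\pi(u_1)$.

By (1), the cliques $K_{u_1},\dots,K_{u_t}$ form a path decomposition of $X\cup P$, and all previously processed neighbors of $P$ lie in $X$. Each of these cliques has more than $j$ vertices, and consecutive ones share at least $j$. So $X\cup P$ is $j$-connected.

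Menger's theorem gives $j$ disjoint paths from $X$ to $K_{u_t}$ in $X\cup P$, some of which may be single vertices. Call them *strands*. We shorten them so that each is induced and meets $X$ only in its first vertex. By the path decomposition, every $K_{u_i}$ meets every strand.

Whenever a tree meets $X$ in exactly one vertex and a strand starts there, append that strand to the tree. The result is still an induced tree, because the new vertices have no old neighbors outside $X$. Since $|X|\le j+d$, at least $j-3d(r-1)-d$ trees receive a strand. Each of them meets $X\cup P$ precisely in its strand.

Now take $v\in P$ and $Y\subseteq K_v$ with $|Y|\ge j$. The clique $K_v$ has at most $j+d$ vertices and meets all $j$ strands. So at most $d$ strands meet it more than once, and at most $d$ meet $K_v\setminus Y$. All other strands meet $Y$ exactly once. This proves the invariant for $P$.

Finally, apply the invariant to $Y=\mathrm{Pa}(z)$ for each $z\in Z$. At least $j-12d\log\Lambda\ge j/2$ trees contain exactly one neighbor of $z$. By averaging, one tree has this property for at least $|Z|/2>\Lambda$ sinks. These sinks are pairwise non-adjacent, so together with that tree they form an induced tree with more than $\Lambda$ leaves. This is a contradiction. ∎

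### A.2 Proof of Theorem 7

**The instance.** Let $D\ge2$ and $b=D^2$. Take $b^D$ disjoint spiders, each consisting of a center and $\lambda$ legs of $D$ vertices. The vertices of a leg have *heights* $1,\dots,D$, counted from its leaf. There are $D^{2D}(\lambda D+1)$ vertices, so we can take $D=\Omega(\log n/\log\log n)$.

Put $n_t=b^{D-t+1}$. There is a unit-cost action for every set that contains no center, at most one vertex of each spider, and at most $n_t$ vertices of each height $t$.

Root the spiders independently. Each root lies on a uniformly random leg at an independent height $Y\in\{1,\dots,D\}$, where $\Pr[Y\ge t]=b^{1-t}$.

**Verification is cheap.** The number $N_t$ of roots of height at least $t$ has mean $n_t$ and variance at most $n_t$. Intervening on all roots cuts all covered edges, and needs at most $\max_t\lceil N_t/n_t\rceil$ actions. Hence
$$\mathbb E[\overline\nu(G^*)]\le2+\sum_t\frac{\mathbb E|N_t-n_t|}{n_t}\le2+\sum_t n_t^{-1/2}\le3.$$

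**Search is expensive.** By averaging, it suffices to show that every deterministic algorithm has expected cost $\Omega(\lambda D)$. Call an intervened vertex a *probe*. A probe of height $t$ *hits* its spider if the root is on the same leg at height at most $t$. A miss reveals only that it was a miss. Every spider must be hit, since otherwise the covered edge from its root towards its center is uncut. We help the algorithm by revealing the root after a hit.

For each leg, record the greatest height probed so far, or $0$ if it has not been probed. Let $r=\lceil\lambda/2\rceil$. For each spider, let $c$ be its $r$-th largest record and $\Psi$ the sum of its $r$ largest records. We freeze these values just after the first hit. A probe of height $t$ raises $\Psi$ by at most $\max\{t-c,0\}$.

Call a spider *special* if $Y=D$. Their number $N$ satisfies $\mathbb E N=b$ and $\mathbb E N^2\le2b^2$. We bound how much one action increases the sum of $\Psi$ over special spiders.

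- Probes with $t\le c+1$ contribute at most $N$.
- Consider a probe with $t\ge c+2$ on a spider that has not been hit. At least $\lambda/2$ of its legs have record at most $c$, so its misses so far have prior probability at least $b^{-c}/2$. By independence, it is special with conditional probability at most $2b^{c+1-D}\le2/n_t$. All such probes together contribute at most $\sum_t n_t\cdot D\cdot2/n_t=2b$ in expectation.

After $T=\lfloor\lambda D/24\rfloor$ actions, the sum therefore has expectation at most $3bT\le brD/4$. So the expected number of special spiders with $\Psi=rD$ is at most $b/4$.

A special spider that has been hit and has $\Psi<rD$ was hit on one of the first $r-1$ legs probed at height $D$. Given the other roots, the order of these probes before a hit is fixed, while the root's leg is uniform. So this happens with conditional probability at most $(r-1)/\lambda\le1/2$.

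The expected number of special spiders not yet hit after $T$ actions is thus at least $b/4$. By Cauchy–Schwarz, one exists with probability at least $(b/4)^2/\mathbb EN^2\ge1/32$. The expected cost is at least $(T+1)/32=\Omega(\lambda D)$. ∎
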